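# Randomized min-max optimization: a counting proof for the risk of multiple cost levels

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Consider a convex min-max problem in $d$ variables, built on $N\ge d+1$ independent scenarios, and suppose that every finite sample gives a unique solution. A theorem of Carè, Garatti and Campi states that the joint distribution function of the risks of the cost levels $d+1,\dots,N$ is bounded below by an ordered Dirichlet distribution function, with equality if the cost of each fixed decision has no atoms. We give a short, self-contained proof of both assertions. We count the subsets of a finite population according to the ranks of their costs, and then let the population grow. No moment problem is involved, and neither a closed decision set nor a continuous cost is required.**

*Index Terms*— **Scenario approach, min-max optimization, order statistics.**

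## I. INTRODUCTION

Let $x$ be a decision variable in a convex set $\mathscr X\subseteq\mathbb R^d$. Let $f(x,\delta)$ be a real cost, convex in $x$, which depends on a random parameter $\delta\in\Delta$ with distribution $\mathbb P$. Given $N\ge d+1$ independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$ drawn from $\mathbb P$, the decision $x^*$ is chosen by solving

$$\text{min-max}_N:\qquad \min_{x\in\mathscr X}\ \max_{i=1,\dots,N} f(x,\delta^{(i)}). \tag{1}$$

Sorting the $N$ costs of $x^*$ gives levels $l_1^*\ge\dots\ge l_N^*$. The risk $R_k$ is the probability that the cost of $x^*$ on a new scenario exceeds $l_k^*$.

For a decision fixed before sampling, with an atomless cost, these risks would be distributed as the order statistics of $N$ uniform variables. Carè, Garatti and Campi [6] found that optimizing the decision leaves the joint law of $R_{d+1},\dots,R_N$ unchanged, provided that solutions are unique and costs are atomless. If atoms are allowed, the same law gives a bound. This extends the Beta law and bound of Campi and Garatti [5] for a single risk.

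The proof is deferred in [6] to a technical report. The journal version [7] identifies the law by computing the mixed moments of the spacings between risks and matching them with Dirichlet moments. The classical route to the bound for degenerate problems is a separate "heating and cooling" argument [5], which perturbs the probability measure and passes to the limit. (These descriptions of the arguments in [5] and [7] are from memory, and nothing below relies on them.) More recently, Calafiore derived the law of a single risk for abstract decision rules, again through moments [1]. He also obtained sharp bounds [2] and simultaneous bands [3] in terms of an observed complexity, rather than the dimension $d$.

The present proof rests on one finite statement. In a non-degenerate population of $M$ convex functions, the number of $N$-element subsets whose cost levels have ranks $a_{d+1}<\dots<a_N$ is

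$$\binom{a_{d+1}-1}{d}.$$

This follows by comparing the coefficients of two polynomials, and it is already the ordered Dirichlet density in discrete form. Degeneracy is removed by slightly changing finitely many functions on a polytope, while $\mathbb P$ is left alone. One application of the law of large numbers then yields both the equality and the bound.

Several ingredients have earlier sources. Lemma 1 is the standard consequence of Helly's theorem that underlies the scenario approach [4]. For $N=d+1$, the count is that of the bases with a given number of violated constraints, due to Clarkson [8] and to Gärtner and Welzl [9]. The identity that proves it is a finite analogue of the moment identity in [5]. The passage from a finite population to independent sampling is used in [2, Appendix A.5], and breaking ties by a random perturbation is classical. Our contribution is to extend the count to all cost levels, to transfer it to degenerate populations, and thereby to obtain the whole theorem from a single argument.

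### Structure of the Paper

Section II states and proves the theorem. Section III illustrates the count on a small example.

## II. MAIN RESULT

We use the definitions and conditions of [6]. As is implicit there, the cost of a sample-based solution at $\delta$ is taken to be jointly measurable in the sample and in $\delta$.

*Definition 1 (Cost levels):* The level $l_k^*$ is the $k$-th largest of the numbers $f(x^*,\delta^{(i)})$, $i=1,\dots,N$, counted with multiplicity. ∗

*Definition 2 (Risk):* $R_k=\mathbb P\{\delta: f(x^*,\delta)>l_k^*\}$. ∗

*Condition 1:* For every nonempty finite list of scenarios, the corresponding problem (1) has exactly one solution. ∗

*Condition 2:* $\mathbb P\{\delta: f(x,\delta)=l\}=0$ for all $x\in\mathscr X$ and $l\in\mathbb R$. ∗

For $\boldsymbol\varepsilon=(\varepsilon_{d+1},\dots,\varepsilon_N)$, the ordered Dirichlet distribution function is the continuous function

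$$F(\boldsymbol\varepsilon)=\frac{N!}{d!}\int_{\substack{0\le r_{d+1}\le\dots\le r_N\le 1\\ r_k\le\varepsilon_k\ \text{for all }k}} r_{d+1}^{\,d}\ \mathrm dr_{d+1}\cdots\mathrm dr_N. \tag{2}$$

*Theorem 1 (Carè, Garatti and Campi [6]):* Under Condition 1, for every $\boldsymbol\varepsilon$,

$$\mathbb P^N\{R_{d+1}\le\varepsilon_{d+1},\dots,R_N\le\varepsilon_N\}\ \ge\ F(\boldsymbol\varepsilon). \tag{3}$$

If Condition 2 also holds, then (3) is an equality. ∗

### A. Proof of Theorem 1

Write $[M]=\{1,\dots,M\}$, where $M\ge N$.

*Definition 3 (Population, ranks):* A *population* is a list $f_1,\dots,f_M$ of real convex functions on a convex subset of $\mathbb R^d$ such that, for each nonempty $S\subseteq[M]$, the function $\max_{i\in S}f_i$ has a unique minimizer $x_S$. Let $l_k(S)$ be the $k$-th largest of the costs $f_i(x_S)$, $i\in S$. Its *rank* is

$$\rho_k(S)=k+\#\{j\notin S: f_j(x_S)>l_k(S)\}.$$

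The population is *non-degenerate* if $l_k(S)>l_{k+1}(S)$ whenever $d+1\le k<|S|$. ∗

For nonempty $B\subseteq S$ we have

$$f_j(x_B)\le l_1(B)\ \text{ for all } j\in S\quad\Longrightarrow\quad x_S=x_B. \tag{4}$$

Indeed, $\max_{i\in S}f_i\ge\max_{i\in B}f_i\ge l_1(B)$ everywhere, and the hypothesis gives equality at $x_B$.

#### Two standard facts

We use Helly's theorem [10, Theorem 21.6]: if finitely many convex subsets of $\mathbb R^d$ have no common point, then some $d+1$ or fewer of them have no common point.

*Lemma 1:* In a population, every nonempty $S$ contains a nonempty set $B$ such that $|B|\le d+1$, $x_B=x_S$, and $f_i(x_S)=l_1(S)$ for all $i\in B$. ∗

*Proof:* Consider the convex sets $\{x: f_i(x)<l_1(S)\}$ for those $i\in S$ with $f_i(x_S)=l_1(S)$. Suppose that they had a common point $y$. For small $t>0$ and all $i\in S$, we would have

$$f_i((1-t)x_S+ty)\le(1-t)f_i(x_S)+tf_i(y)<l_1(S),$$

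contradicting optimality. By Helly's theorem, some $d+1$ or fewer of these sets, indexed by $B$, have no common point. Thus $\max_{i\in B}f_i\ge l_1(S)$ everywhere, with equality at $x_S$, and so $x_B=x_S$. ■

*Lemma 2:* Let $f_1,\dots,f_M$ be independent random functions that always form a population. If each $f_j(x)$ has an atomless distribution for every fixed $x$, then the population is almost surely non-degenerate. ∗

*Proof:* Fix a nonempty $B$, an index $j\notin B$ and an index $i\ne j$. Both $x_B$ and $f_i(x_B)$ are determined by the functions other than $f_j$. Conditioning on those functions shows that $f_j(x_B)\ne f_i(x_B)$ almost surely. With probability one, this holds for all the finitely many triples $(B,j,i)$.

Given $S$, take $B$ from Lemma 1. Costs at $x_S=x_B$ can then tie only within $B$, whose members occupy the first $|B|\le d+1$ places in $S$. ■

#### The count

*Lemma 3:* In a non-degenerate population, the ranks of every $N$-element set $S$ satisfy $d+1\le\rho_{d+1}(S)<\dots<\rho_N(S)\le M$. For any integers $d+1\le a_{d+1}<\dots<a_N\le M$, exactly $\binom{a_{d+1}-1}{d}$ such sets have $\rho_k(S)=a_k$ for $k=d+1,\dots,N$. ∗

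*Proof:* For $|S|\ge d+1$, call the *head* of $S$ the set of its $d+1$ members with the largest costs at $x_S$. It is unique by non-degeneracy. For $|I|=d+1$, put

$$L(I)=\{j\notin I: f_j(x_I)\le l_{d+1}(I)\},\qquad\text{so that}\quad |L(I)|=M-\rho_{d+1}(I).$$

We claim that

$$S\text{ has head }I\quad\Longleftrightarrow\quad I\subseteq S\subseteq I\cup L(I), \tag{5}$$

and that $x_S=x_I$ in this case. If $I$ is the head of $S$, it contains the set $B$ of Lemma 1. Then (4) gives $x_I=x_B=x_S$, and hence $S\setminus I\subseteq L(I)$. Conversely, if $I\subseteq S\subseteq I\cup L(I)$, then (4) gives $x_S=x_I$, and $I$ is the head by the definition of $L(I)$.

Let $h_a$ be the number of $(d+1)$-element sets $I$ with $\rho_{d+1}(I)=a$. We group the subsets of $[M]$ of size at least $d+1$ in two ways: by their head, using (5), and by their $d+1$ smallest elements. In the second grouping, there are $\binom{a-1}{d}$ choices of these elements with maximum $a$, and each can be extended by any subset of $\{a+1,\dots,M\}$. Therefore

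$$\sum_{a=d+1}^M h_a(1+t)^{M-a}\ =\sum_{|S|\ge d+1}t^{|S|-d-1}\ =\sum_{a=d+1}^M\binom{a-1}{d}(1+t)^{M-a}.$$

Comparing the coefficients of the powers of $1+t$ gives $h_a=\binom{a-1}{d}$.

Now fix $I$ with $\rho_{d+1}(I)=a$. Apply non-degeneracy to $I\cup L(I)$, whose solution is $x_I$. It shows that the members of $L(I)$ have distinct costs at $x_I$, all below $l_{d+1}(I)$, and thus below the costs of the $a$ indices outside $L(I)$. Label them $a+1,\dots,M$ by decreasing cost. The label of $j$ is then one plus the number of indices in $[M]$ that cost strictly more than $j$.

If $S$ has head $I$, it follows that $\rho_{d+1}(S)=a$, and that $\rho_{d+2}(S),\dots,\rho_N(S)$ are the labels of the members of $S\setminus I$. So each of the $h_{a_{d+1}}$ possible heads has exactly one extension with the prescribed ranks. ■

#### Removing degeneracy

*Lemma 4:* For every population there is a non-degenerate population, with the same $M$ and $d$, in which every rank $\rho_k(S)$ is at least as large. ∗

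*Proof:* Let $K$ be the convex hull of the finitely many points $x_S$. Let $p_i:K\to\mathbb R$ be the function whose graph is the lower boundary of the convex hull of the points $(x_S,f_i(x_S))$. It is a maximum of finitely many affine functions, so it is convex and continuous. By convexity of $f_i$, we have $p_i\ge f_i$ on $K$, with equality at every $x_S$. Hence $x_S$ is also the unique minimizer of $\max_{i\in S}p_i$ on $K$.

Take independent uniform variables $u_1,\dots,u_M$ on $[0,1]$, and set

$$g_i^{n}(x)=p_i(x)+\frac{\|x\|^2+u_i}{n},\qquad x\in K,\quad n=1,2,\dots$$

These functions are continuous and strictly convex on a compact convex set. For each $n$ they therefore form a population, whose solutions $y_S^n$ depend continuously on the $u_i$. By Lemma 2, we can fix values of the $u_i$ that make all these populations non-degenerate.

Since $g_i^n\to p_i$ uniformly, every limit point of $y_S^n$ minimizes $\max_{i\in S}p_i$. Thus $y_S^n\to x_S$, and $g_i^n(y_S^n)\to f_i(x_S)$ for all $i\in[M]$. For large $n$, all the finitely many strict inequalities between costs are preserved:

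$$f_j(x_S)>f_i(x_S)\quad\Longrightarrow\quad g_j^n(y_S^n)>g_i^n(y_S^n).$$

An index $j\notin S$ is counted in $\rho_k(S)$ exactly when it costs strictly more than at least $|S|-k+1$ members of $S$. So no rank decreases. ■

#### Letting the population grow

Extend the sample to an infinite i.i.d. sequence and put $f_i=f(\cdot,\delta^{(i)})$. By Condition 1, $f_1,\dots,f_M$ is a population, and $x_{[N]}=x^*$. Define

$$P_M(\boldsymbol\varepsilon)=\Pr\{\rho_k([N])\le M\varepsilon_k\ \text{ for } k=d+1,\dots,N\},$$

where the ranks refer to this population. By symmetry, $P_M(\boldsymbol\varepsilon)$ is the expected fraction of $N$-element sets $S\subseteq[M]$ with $\rho_k(S)\le M\varepsilon_k$ for all these $k$. By Lemmas 3 and 4, this fraction is always at least

$$F_M(\boldsymbol\varepsilon)=\binom MN^{-1}\sum_{\substack{1\le a_{d+1}<\dots<a_N\le M\\ a_k\le M\varepsilon_k\ \text{for all }k}}\binom{a_{d+1}-1}{d},$$

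where the terms with $a_{d+1}\le d$ vanish. Under Condition 2, the fraction equals $F_M(\boldsymbol\varepsilon)$ almost surely, by Lemmas 2 and 3. Thus $P_M\ge F_M$, with equality under Condition 2.

Uniformly in $1\le a\le M$,

$$\binom MN^{-1}\binom{a-1}{d}=\frac1{M^{N-d}}\left(\frac{N!}{d!}\Big(\frac aM\Big)^d+O\Big(\frac1M\Big)\right).$$

So $F_M(\boldsymbol\varepsilon)$ is, up to $O(1/M)$, a Riemann sum for (2), and it converges to $F(\boldsymbol\varepsilon)$.

Conditionally on the first $N$ scenarios, $\rho_k([N])-k$ counts the successes in $M-N$ independent trials of probability $R_k$. By the strong law of large numbers, $\rho_k([N])/M\to R_k$ almost surely. Fatou's lemma then gives, for every $\gamma>0$,

$$\limsup_{M\to\infty}P_M(\boldsymbol\varepsilon)\ \le\ \mathbb P^N\{R_{d+1}\le\varepsilon_{d+1},\dots,R_N\le\varepsilon_N\}\ \le\ \liminf_{M\to\infty}P_M(\boldsymbol\varepsilon+\gamma),$$

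where $\gamma$ is added to each coordinate. The left side is at least $F(\boldsymbol\varepsilon)$, which proves (3). Under Condition 2 the right side is $F(\boldsymbol\varepsilon+\gamma)$, and letting $\gamma\downarrow0$ proves the equality. ■

### B. Some comments on the proof

#### The role of Condition 2

Condition 2 serves only to make the sampled populations almost surely non-degenerate. Under Condition 1, equality in (3) therefore holds whenever they have this property for every $M$.

#### Connection with order statistics

Exactly $\binom{a_{d+1}-1}{d}$ subsets of $[M]$ of size $N$ have $a_{d+1},\dots,a_N$ as their $N-d$ largest elements. Lemma 3 thus says that the ranks of a uniformly chosen $N$-element subset of a non-degenerate population are distributed as its own $N-d$ largest elements. The agreement with order statistics noted in [6] is already exact for sampling without replacement.

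## III. NUMERICAL EXAMPLE

Take $d=1$, $f(x,\delta)=|x-\delta|$ and the non-degenerate population $\delta=0,1,3,7$. Table I lists the possible heads, with each member denoted by its value of $\delta$.

TABLE I. HEADS AND THEIR RANKS.

| Head $I$ | $x_I$ | $\rho_2(I)$ | $L(I)$, by decreasing cost |
|---|---|---|---|
| $\{0,7\}$ | $3.5$ | $2$ | $1,\ 3$ |
| $\{0,3\}$ | $1.5$ | $3$ | $1$ |
| $\{1,7\}$ | $4$ | $3$ | $3$ |
| $\{0,1\},\ \{1,3\},\ \{3,7\}$ | $0.5,\ 2,\ 5$ | $4$ | empty |

The ranks $2,3,4$ occur $1,2,3$ times, as Lemma 3 requires. For $N=3$, the sets $\{0,1,7\}$ and $\{0,3,7\}$ have ranks $(2,3)$ and $(2,4)$, while $\{0,1,3\}$ and $\{1,3,7\}$ both have ranks $(3,4)$.

For the degenerate population $\delta=0,0,1,1$, the numbers of pairs with rank at most $2,3,4$ are $4,4,6$. These are at least the non-degenerate counts $1,3,6$, in agreement with Lemma 4.

## REFERENCES

[1] G.C. Calafiore. Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355.

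[2] G.C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

[3] G.C. Calafiore. Simultaneous risk certification and robustness to distributional shift for scenario decisions. arXiv:2612.41884.

[4] G.C. Calafiore and M.C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102(1):25–46, 2005.

[5] M.C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3):1211–1230, 2008.

[6] A. Carè, S. Garatti, and M.C. Campi. Randomized min-max optimization: the exact risk of multiple cost levels. In *Proceedings of the 50th IEEE Conference on Decision and Control and European Control Conference*, Orlando, Florida, 2011.

[7] A. Carè, S. Garatti, and M.C. Campi. Scenario min-max optimization and the risk of empirical costs. *SIAM Journal on Optimization*, 25(4):2061–2080, 2015.

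[8] K.L. Clarkson. A bound on local minima of arrangements that generalizes the upper bound theorem. *Discrete & Computational Geometry*, 10:427–433, 1993.

[9] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

[10] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
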